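# Tying the Hessian to the Gradient Model: A Worst-Case Constant of $n^{\Theta(n)}$ for the Population EvoGrad² Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

EvoGrad² (Kfir et al., 2025) learns a gradient field from function values. It minimizes a weighted second-order Taylor residual in which the Hessian is the Jacobian of the learned field. The weights and the Hessian correction have separate accuracy guarantees, with constants polynomial in the dimension $n$. We show that no such guarantee holds for their combination.

We study the population loss on $\mathbb R^n$, minimized over all Sobolev vector fields, for $C^3$ objectives that are quadratic outside a compact set. Let $\kappa_n(K)$ be the best constant in the uniform error bound $\kappa M\varepsilon^2$. Here $\varepsilon$ is the sampling radius, $M$ is the Lipschitz constant of the Hessian, and the weights lie in $[1,K]$. We prove that $\kappa_n(1)\le 3/2$ for $n\ge3$, but $\kappa_n(K)=n^{\Theta(n)}$ for every fixed $K>1$. In high dimension, the error can be exponentially large even with elite-selection weights on a strongly convex objective. Finally, if the Jacobian is detached, as it is in practice, the function-space update can have no locally Lipschitz fixed point. This happens for floored Gaussian weights in every dimension $n\ge2$.

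## 1 Introduction

A black-box optimizer sees only the values of its objective. Explicit Gradient Learning (EGL) turns these values into a vector field $g$ by fitting Taylor expansions between nearby samples, and then descends along $g$ (Sarafian et al., 2020). Its convergence analysis rests on *controllable accuracy*: a bound on $|g(x)-\nabla f(x)|$ that holds at every point and vanishes with the sampling radius $\varepsilon$.

Kfir, Sarafian, Louzoun and Kraus (2025) extend EGL in two directions. EvoGrad gives more weight to promising samples and has error $O(\varepsilon)$. HGrad adds the term $\frac12\tau^\top J_g(x)\tau$ to the expansion and has error $O(n\varepsilon^2)$. Their final method, EvoGrad², uses both ideas and is aimed at high-dimensional problems. They give no accuracy theorem for it. The natural improvement of their results would be an $O(\varepsilon^2)$ bound for EvoGrad² with a polynomial constant.

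The HGrad analysis works at a single point $x$, where $g(x)$ and $J_g(x)$ are independent unknowns. The training loss sums over many points, so the Hessian is *tied* to the neighbouring values of $g$. In the population limit, the minimizer solves an elliptic system of the type found in linear elasticity. Analysing this limit gives three main results:

- **Optimal constant.** For weights in $[1,K]$ with fixed $K>1$, the order $\varepsilon^2$ survives, but its best constant is $n^{\Theta(n)}$. With uniform weights the constant is at most $3/2$.
- **Failure on an easy objective.** In high dimension, elite-selection or clipped Gaussian weights can make the learned gradient exponentially large and point uphill. The objective has condition number at most 3, and the weights are centred at its minimizer.
- **No fixed point after detaching.** For a Gaussian weight of width at most $\varepsilon/2$ with a small floor, an arbitrarily small perturbation of $\frac12|x|^2$ leaves the detached update without a locally Lipschitz fixed point.

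**Related works:** Weighted regression models in derivative-free optimization have error bounds governed by the geometry of the samples (Billups, Larson and Graf, 2013). They fit a separate polynomial at each point. Mukherjee and Zhou (2006) learn a whole gradient field from first-order residuals, as EGL does, without a Jacobian term. We know of no earlier uniform error bound, upper or lower, for the tied loss.

Our lower bounds borrow the radial mechanism of De Giorgi's (1968) unbounded solution of an elliptic system, which Nečas and Štípl (1976) adapted to elasticity. Those examples use freely chosen, discontinuous coefficients. Here every coefficient is a moving average of a single scalar weight, and solutions are bounded. The mechanism reappears as growth with the dimension. Our upper bound uses exponential weights in the manner of Agmon (1982). It also uses perturbation in the Wiener algebra, as in spectral Barron regularity theory (Chen et al., 2026).

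Detaching a term produces a semi-gradient method. Such methods can diverge in reinforcement learning (Baird, 1995). Shen et al. (2026) characterize their stationary points in function space and prove convergence for flow-map objectives. We use the same function-space notion of update.

**Outline:** Section 2 defines the model. Sections 3 and 4 treat uniform and evolutionary weights, Section 5 treats the detached update, and Section 6 concludes. The proofs are in the appendix.

## 2 Background

**Objectives:** Let $\mathcal F$ be the set of $f\in C^3(\mathbb R^n)$ whose third derivative has compact support. Let $M(f)$ be the Lipschitz constant of $\nabla^2f$ in the operator norm. We write $B_r$ for the ball of radius $r$ about the origin. Expectations are over $\tau$ uniform in $B_\varepsilon$. Unless stated otherwise, $n\ge3$.

**Weights:** A weight is a positive measurable function $W$. EvoGrad imposes a floor on its weights, which we model by $1\le W\le K$. It also asks that better points receive at least as much weight. Accordingly, we call $W$ *fitness-monotone* if it is a non-increasing function of $f$. The implementation uses a Gaussian supplied by CMA-ES.

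**The tied loss:** Put
$$Tg(x,\tau)=g(x)\cdot\tau+\tfrac12\tau^\top J_g(x)\tau .$$
For uniformly spread base points $x$ and weighted samples $x+\tau$, the population form of the EvoGrad² loss is
$$\mathcal L(g)=\int_{\mathbb R^n}\mathbb E\Big[W(x+\tau)\big(f(x)-f(x+\tau)+Tg(x,\tau)\big)^2\Big]dx. \tag{1}$$
It has a unique minimizer $g_{f,W}$ in $\nabla f+H^1(\mathbb R^n;\mathbb R^n)$; see Appendix A.1.

**The accuracy constant:** Let $\kappa_n(K)$ be the least $\kappa$ such that
$$\|g_{f,W}-\nabla f\|_{L^\infty}\le\kappa\,M(f)\,\varepsilon^2$$
for all $\varepsilon>0$, all $f\in\mathcal F$ and all weights $1\le W\le K$.

**The untied baseline:** Suppose that a vector and a free symmetric matrix are fitted separately at each $x$, with the same weights. Then the constant is at most $\sqrt{K(n+2)}/6$, by a short argument in Appendix A.1. Faster growth is therefore caused by the tie.

## 3 Tied Hessians with Uniform Weights

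Without weights, tying does no harm.

**Theorem 3.1** (Dimension-Free Accuracy). *For every $n\ge3$, $\kappa_n(1)\le 3/2$.*

Thus the HGrad guarantee extends to the summed loss, and its factor $n$ can be removed. With uniform weights the error is curl-free, so the elliptic system splits into scalar equations that obey a maximum principle.

## 4 Tied Hessians with Evolutionary Weights

We first consider weights that favour samples close to the optimum. Fix a non-decreasing $w:\mathbb R\to[1,K]$ that equals 1 on $(-\infty,0]$ and is not constant. Set
$$W(y)=w\Big(\frac n2\Big(1-\frac{|y|^2}{\varepsilon^2}\Big)\Big),\qquad \delta_w=\int_0^\infty (w(q)-1)e^{-q}\,dq>0. \tag{2}$$
This family includes two natural choices:

- **Elite selection:** $W=K$ in $B_\varepsilon$ and $W=1$ outside. Here $\delta_w=K-1$.
- **A clipped Gaussian:** $w(q)=\min\{K,\max\{1,e^q\}\}$, which corresponds to covariance $(\varepsilon^2/n)I$. Here $\delta_w=\log K$.

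**Theorem 4.1** (Exponential Error on a Convex Objective). *Fix $w$ as above. For all sufficiently large $n$ and every $\varepsilon>0$, there is a smooth radial $f\in\mathcal F$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $M(f)>0$ for which the weight (2) is fitness-monotone and the following holds. At every $x$ with $|x|=2\varepsilon/\sqrt n$,*
$$|g_{f,W}(x)-\nabla f(x)|\ge e^{\delta_wn/(20K)}M(f)\,\varepsilon^2,$$
*and $g_{f,W}(x)=-\lambda\nabla f(x)$ for some $\lambda\ge e^{\delta_wn/(20K)}$.*

From these points, a step along $-g_{f,W}$ increases $f$ for every positive step size.

Theorem 4.1 uses a single transition from high weight to low weight. A weight with many transitions can amplify the error further, and this gives the true worst case.

**Theorem 4.2** (Optimal Controllable Accuracy). *There is an absolute constant $C$ such that*
$$\kappa_n(K)\le(nK)^{Cn}\qquad\text{for all }n\ge3,\ K\ge1 .$$
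*For every $K>1$ there is $c_K>0$ such that*
$$\kappa_n(K)\ge n^{c_Kn}\qquad\text{for all sufficiently large }n.$$
*The lower bound holds even if $f$ and $W$ must be smooth and $W$ must be fitness-monotone.*

The example behind this lower bound has a non-convex objective and an oscillating weight.

## 5 Detaching the Jacobian

The EvoGrad² implementation does not differentiate through $J_g$. In function space, it therefore moves $g$ along $-G_g$, where
$$G_g(x)=\mathbb E\big[W(x+\tau)\big(f(x)-f(x+\tau)+Tg(x,\tau)\big)\tau\big].$$
If $W$ is constant, the Jacobian contributes an odd function of $\tau$, and the update is exactly that of EGL. Otherwise $G_g=0$ is a first-order system, which may have no solution.

**Theorem 5.1** (No Fixed Point). *Let $n\ge2$ and $W(y)=w(|y|)$. Assume that $w$ is positive, Lipschitz, strictly decreasing on $[0,\rho_0]$ and constant on $[\rho_0,\infty)$, and that*
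$$\mathbb E\big[|\tau|^2W(\tau)\big]>\varepsilon^2w(\varepsilon). \tag{3}$$
*Then there are a radial $h\in C_c^\infty(\mathbb R^n)$ and $c>0$ such that, for every $\eta>0$ and $f=\frac12|x|^2+\eta h$, every locally Lipschitz field $g$ satisfies*
$$\operatorname*{ess\,sup}_{|x|<\rho_0+\varepsilon}\frac{|G_g(x)|}{|x|}\ge c\eta .$$
*The assumptions hold for $W(y)=\max\{e^{-|y|^2/(2\sigma^2)},w_{\min}\}$ whenever $0<\sigma\le\varepsilon/2$ and $0<w_{\min}\le e^{-\varepsilon^2/(2\sigma^2)}$. They also hold for some weight with values in $[1,K]$ whenever $K>1+2/n$.*

For small $\eta$, this objective is strongly convex and $W$ is fitness-monotone.

## 6 Conclusion

Evolutionary weights and a tied Hessian correction remain second-order accurate when combined, but the worst-case constant becomes $n^{\Theta(n)}$. Detaching the Jacobian can remove the fixed point altogether. Fitting the Hessian as a separate output restores a polynomial constant.

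These results concern a fixed weight, infinitely many samples and an unrestricted field. The examples scale with $\varepsilon$, and the large errors we exhibit lie in a small region. A finite network need not reproduce them, so they do not conflict with the experiments of Kfir et al. They show that a polynomial guarantee needs assumptions beyond bounded, fitness-monotone weights and exact minimization. It remains open which restrictions on the network would suffice.

## References

- Agmon, S. 1982. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.
- Baird, L. 1995. Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Billups, S. C.; Larson, J.; and Graf, P. 2013. Derivative-free optimization of expensive functions with computational error using weighted regression. *SIAM J. Optim.* 23.
- Chen, Z.; Huang, L.; Yang, M.; and Zhou, S. 2026. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
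- De Giorgi, E. 1968. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital.* 1: 135–137.
- Kfir, Y.; Sarafian, E.; Louzoun, Y.; and Kraus, S. 2025. EvoGrad: evolutionary-weighted gradient and Hessian learning for black-box optimization. arXiv:2502.04829.
- Mukherjee, S.; and Zhou, D.-X. 2006. Learning coordinate covariances via gradients. *JMLR* 7.
- Nečas, J.; and Štípl, M. 1976. A paradox in the theory of linear elasticity. *Aplikace matematiky* 21: 431–433.
- Sarafian, E.; Sinay, M.; Louzoun, Y.; Agmon, N.; and Kraus, S. 2020. Explicit gradient learning for black-box optimization. *ICML*.
- Shen, M. W.; Goldstein, M.; Wang, Z.; Puli, A.; and Ranganath, R. 2026. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.

## Appendix A: Theoretical Analysis

Replacing $f(x)$, $g(x)$, $W(x)$ by $f(\varepsilon x)$, $\varepsilon g(\varepsilon x)$, $W(\varepsilon x)$ reduces the radius to 1 and preserves the ratio of the error to $M\varepsilon^2$. So does multiplying $f$ and $g$ by a common constant. We therefore take $\varepsilon=1$. The letters $c,C$ denote positive constants, which are absolute in A.1–A.5.

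### A.1 The Error Equation

Write $u=g-\nabla f$ and $R(x,\tau)=f(x+\tau)-f(x)-T\nabla f(x,\tau)$. Then $|R|\le M(f)/6$, $R$ has compact support in $x$, and $\mathcal L=\int\mathbb E[W(Tu-R)^2]$. Inside expectations, $W$ means $W(x+\tau)$ unless another argument is shown.

The second and fourth moments of the ball give
$$\mathbb E(Tu)^2=\frac{|u|^2}{n+2}+\frac{2|\operatorname{sym}J_u|_F^2+(\operatorname{div}u)^2}{4(n+2)(n+4)}. \tag{4}$$
Integration by parts gives $2\|\operatorname{sym}J_u\|_2^2=\|J_u\|_2^2+\|\operatorname{div}u\|_2^2$. Hence the form $\mathfrak a(u,\varphi)=\int\mathbb E[W\,Tu\,T\varphi]$ satisfies
$$\mathfrak a(u,u)\ge\frac{\|u\|_{H^1}^2}{4(n+4)^2}. \tag{5}$$
So the minimizer exists and is unique. Its error is characterized by
$$\mathfrak a(u,\varphi)=\int\mathbb E[W R\,T\varphi]\qquad\text{for all }\varphi\in H^1. \tag{6}$$
In particular, $u$ is linear in $f$ and vanishes when $f$ is quadratic.

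Where $W(x+\tau)\equiv1$, the operator of $(n+2)\mathfrak a$ is $u-(\Delta u+2\nabla\operatorname{div}u)/(4(n+4))$. On curl-free fields it equals
$$1-\Delta/k^2,\qquad k^2=4(n+4)/3. \tag{7}$$

For the untied fit at a point $x$, the error polynomial $P(\tau)=u\cdot\tau+\frac12\tau^\top H\tau$ is a $W$-orthogonal projection of $R$. Thus $|u|^2/(n+2)\le\mathbb E[WP^2]\le\mathbb E[WR^2]\le KM(f)^2/36$. This is the bound quoted in Section 2.

### A.2 Uniform Weights

*Proof of Theorem 3.1.* Integrating by parts in $x$, the right side of (6) becomes $\int S\cdot\varphi$, where $S(x)=\mathbb E[F\tau]$ and
$$F=R-\tfrac12\tau\cdot\nabla_xR=R-\tfrac12\tau\cdot\nabla_\tau R+\tfrac14\nabla^3f(x)[\tau,\tau,\tau].$$
The field $S$ is the convolution of $f$ with a compactly supported $O(n)$-equivariant vector distribution. The Fourier transform of that distribution is parallel to the frequency, so $S$ is curl-free. By (7) and uniqueness, $u=(1-\Delta/k^2)^{-1}(n+2)S$. This resolvent is convolution with a probability density, so $\|u\|_\infty\le(n+2)\|S\|_\infty$.

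The divergence theorem gives $(n+2)\mathbb E[F\tau]=\mathbb E[\rho\nabla_\tau F]$, where $\rho=\frac{n+2}2(1-|\tau|^2)$ is non-negative with mean 1. Finally,
$$\nabla_\tau F=\tfrac12\nabla_\tau R-\tfrac12\big(\nabla^2f(x+\tau)-\nabla^2f(x)\big)\tau+\tfrac34\nabla^3f(x)[\tau,\tau,\cdot]$$
has norm at most $(\frac14+\frac12+\frac34)M(f)$. ∎

### A.3 Radial Amplification

Let $W$ be radial. For $r=|x|>0$, put $z=\sqrt n\,x\cdot\tau/r$ and $b=|\tau|^2+2x\cdot\tau$. Define the continuous functions
$$\alpha(r)=\mathbb E[Wz^4],\qquad\beta(r)=\mathbb E[Wz^2b],\qquad\gamma(r)=\mathbb E[Wb^2],$$
$$\bar\gamma(r)=\int_0^\infty e^{-\ell}\,\gamma(re^{-\ell/n})\,d\ell .$$
Since $\mathbb Ez^4=3n^2/((n+2)(n+4))$, we have $\frac12\le\alpha\le3K$. Also $|\beta|,\gamma,\bar\gamma\le CK$ for $r\le5$.

Let $q=n(1-|\tau|^2)/2$. We use two standard facts about the ball. As $n\to\infty$, the pair $(z,q)$ converges in law to independent standard normal and standard exponential variables. The variable $z$ is sub-Gaussian uniformly in $n$.

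Use the coordinate $s=n\log r$, and let primes denote $d/ds$. A radial field $u=v\,x$ has $Tu=\frac12(bv+z^2v')$, so
$$\mathfrak a(u,u)=\frac{|B_1|}4\int_{\mathbb R}e^s\big(\alpha v'^2+2\beta vv'+\gamma v^2\big)ds. \tag{8}$$

Fix a non-zero, non-negative $h_0\in C_c^\infty((4,5))$, and let $h(y)=h_0(|y|)$. Both $M(h)$ and $\sup\|\nabla^2h\|$ are independent of $n$, because every line lies in a plane through the origin.

**Lemma A.1.** *Let $n$ be sufficiently large. Let $W$ be radial, with values in $[1,K]$ and equal to 1 outside $B_2$. Then the error for $f=h$ is $u=v\,x$, and at each radius $0<r\le3$,*
$$v\ge\frac cK\exp\Big(n\int_r^3\frac{\beta-\bar\gamma}{\alpha}(\rho)\,\frac{d\rho}\rho\Big).$$

*Proof.* The error is radial by uniqueness. Let $s_1=n\log3$.

**Step 1: $v(s_1)\ge c/K$.** Let $\psi=Vx$ minimize $\mathfrak a(\psi,\psi)$ among radial $H^1$ fields with $V(s_1)=1$. Comparing with the profile $(1-|s-s_1|)_+$ in (8) gives $\mathfrak a(\psi,\psi)\le CK3^n|B_1|$.

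The field $\psi$ is $\mathfrak a$-orthogonal to all radial fields that vanish at $s_1$. These include $u-v(s_1)\psi$ and $\nabla h$. Moreover, $W(x+\tau)=1$ whenever $h(x+\tau)\ne h(x)$. Therefore (6) gives
$$v(s_1)\,\mathfrak a(\psi,\psi)=\int\mathbb E\big[(h(x+\tau)-h(x))T\psi\big]dx=\int h(y)\Lambda(y)\,dy, \tag{9}$$
where $\Lambda(y)=\mathbb E[T\psi(y-\tau,\tau)-T\psi(y,\tau)]$.

Averaging test fields over rotations and using (7) shows that $\Delta\psi=k^2\psi$ on $|x|>3$. In that region, $\Psi=k^{-2}\operatorname{div}\psi$ is square-integrable and satisfies $\nabla\Psi=\psi$ and $\Delta\Psi=k^2\Psi$.

The radial solutions of this equation are spanned by the spherical mean of $e^{kx_1}$, which is at least 1, and by
$$\int_0^\infty(4\pi t)^{-n/2}e^{-r^2/(4t)-k^2t}\,dt.$$
So $\Psi$ is a multiple of the second. Let $m_a(r)$ be the mean of $\exp(-k^2r^2/(4Y))$ for $Y\sim\mathrm{Gamma}(a,1)$. Substituting $t=r^2/(4Y)$ gives
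$$\Psi=-\frac{A\,r^{2-n}}{n-2}\,m_{n/2-1}(r),\qquad V=A\,r^{-n}m_{n/2}(r)$$
for a constant $A$. The condition $V(s_1)=1$ forces $A\ge3^n$. By Jensen's inequality, $m_{n/2-1}(r)\ge\exp(-k^2r^2/(2(n-4)))\ge c$ for $r\le5$ and $n\ge8$. Hence
$$\int h\Psi\le-c\,3^n|B_1|. \tag{10}$$

For $|y|>4$, the number $\Lambda(y)$ is a linear functional of $\Psi$ that is invariant under rotations about $y$. The spherical mean of $\Psi$ about $y$ is a regular radial solution. It therefore equals the spherical mean of $\Psi(y)e^{k(x-y)_1}$. Evaluating the functional on this exponential gives $\Lambda(y)=\lambda_n\Psi(y)$, where
$$\lambda_n=\mathbb E\big[(Z+Z^2/2)(e^{-Z}-1)\big],\qquad Z=k\tau_1.$$
The variable $Z$ is uniformly sub-Gaussian and tends to $\mathcal N(0,4/3)$. Thus $\lambda_n\to\frac29(e^{2/3}-3)<0$. Together with (9) and (10), this proves Step 1.

**Step 2: inward growth.** For $|x|\le3$ we have $R=0$. So on $s<s_1$, the function $\Pi=\alpha v'+\beta v$ satisfies $(e^s\Pi)'=e^s(\beta v'+\gamma v)$. This is a linear first-order system for $(v,\Pi)$ with continuous coefficients.

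Let $I(s)$ be the integral in (8) restricted to $(-\infty,s)$. Test (6) with $u$ times a cutoff that falls linearly from 1 to 0 on a shrinking interval at $s$. In the limit,
$$I(s)=e^sv(s)\Pi(s).$$
If $v(s)=0$ for some $s<s_1$, then $I(s)=0$, and (4) shows that $v$ vanishes on $(-\infty,s]$. Uniqueness for the system then contradicts Step 1. Hence $v>0$ on $(-\infty,s_1]$.

Replacing $v$ by the constant $v(s)$ on $(-\infty,s)$ cannot decrease the loss. Therefore $I(s)\le e^sv(s)^2\bar\gamma$, which means
$$v'/v\le(\bar\gamma-\beta)/\alpha .$$
Integrating from $s$ to $s_1$ completes the proof. ∎

### A.4 Lower Bounds

*Proof of Theorem 4.1.* We apply Lemma A.1 at radius $2/\sqrt n$, writing $t=\sqrt n\,r$.

The quantity $\beta-\bar\gamma$ is linear in $W=1+(W-1)$. For the constant weight 1, $\beta=\mathbb E|\tau|^4$ and $\gamma=\mathbb E|\tau|^4+4r^2/(n+2)$. This part contributes $O(1/n)$ to the integral in the lemma. Let $D_n(t)$ be the contribution of $W-1$ to $\beta-\bar\gamma$.

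The set $B_1\cap(B_1-x)$ lies in a ball of radius $(1-r^2/4)_+^{1/2}$. Hence $W(x+\tau)\ne1$ has probability at most $e^{-t^2/8}$. Apply Cauchy–Schwarz, and split the integral defining $\bar\gamma$ at $\ell=n\log2$. This gives
$$|D_n(t)|\le CK\big(e^{-t^2/64}+2^{-n}\big)\le CKe^{-t^2/64}\qquad(t\le3\sqrt n). \tag{11}$$

For fixed $t$ we have $b\to1$ and $n(1-|x+\tau|^2)/2=q-tz-t^2/2$. Since $w$ is bounded and continuous almost everywhere,
$$D_n(t)\to D(t)=\mathbb E\big[(z^2-1)\,\big(w(q-tz-t^2/2)-1\big)\big],$$
where $(z,q)$ now has its limiting law.

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Write $w-1=\int\mathbf 1_{(\ell,\infty)}\,\nu(d\ell)$ almost everywhere, where $\nu$ is a measure on $[0,\infty)$. Then $\int e^{-\ell}\nu(d\ell)=\delta_w$.

We have $\mathbb E[(z^2-1)\mathbf 1_{z<a}]=-a\phi(a)$. Use this with $a=(q-\ell)/t-t/2$, integrate over $q$, and substitute $y=a+t$. The result is
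$$D(t)=\int te^{-\ell}\int_{t/2-\ell/t}^\infty(t-y)\phi(y)\,dy\,\nu(d\ell)\ \ge\ \delta_w\,t\,\big(t\bar\Phi(t/2)-\phi(t/2)\big).$$
The right side is non-negative for $t\ge2$, because $\bar\Phi(y)\ge y\phi(y)/(1+y^2)$. By (11), the bounds on $\alpha$ and Fatou's lemma,
$$\liminf_{n\to\infty}\int_{2/\sqrt n}^3\frac{\beta-\bar\gamma}\alpha\frac{dr}r\ge\frac{\delta_w}{3K}\int_2^\infty\big(t\bar\Phi(t/2)-\phi(t/2)\big)dt=\frac{2\delta_w}{3K}\big(\phi(1)-\bar\Phi(1)\big).$$
Since $\frac23(\phi(1)-\bar\Phi(1))>0.055>1/19$, Lemma A.1 gives $v\ge e^{\delta_wn/(19K)}$ at $r=2/\sqrt n$ for large $n$.

Take $f=\frac12|x|^2-\eta h$, where $\eta=1/(2\sup\|\nabla^2h\|)$. Its Hessian lies between $\frac12I$ and $\frac32I$. It increases strictly with $|x|$, so $W$ is fitness-monotone. At $|x|=2/\sqrt n$ we have $\nabla f=x$ and $g_{f,W}=(1-\eta v)x$. Both $\eta$ and $M(f)$ are absolute constants, so the two claims follow for large $n$. ∎

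*Proof of the lower bound in Theorem 4.2.* Let $\delta=(K-1)/2$ and $\varrho(y)=(|y|^2-1)_+^{1/2}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that has compact support in $(0,\sqrt3)$ and equals 1 on $[n^{-1/4}/4,\,3/2]$. Define
$$W=1+\delta\,\chi(\varrho)\big(1+\cos(3\sqrt n\,\varrho)\big).$$
This weight is smooth, takes values in $[1,K]$, and equals 1 outside $B_2$.

With $t=\sqrt n\,r$,
$$n\varrho(x+\tau)^2=\big((t+z)^2-z^2-2q\big)_+.$$
Consequently $\sqrt n\varrho-t-z\to0$, $\chi(\varrho)\to1$ and $b\to1$ in probability, uniformly for $n^{-1/4}/2\le r\le1$.

For a standard normal $z$, the means of $e^{3iz}$, $z^2e^{3iz}$ and $z^4e^{3iz}$ are $e^{-9/2}$ times $1$, $-8$ and $30$. Put $A=1+\delta$ and $d=\delta e^{-9/2}$. Uniformly in the same range of $r$,
$$\gamma=A+d\cos3t+o(1),\qquad\beta=A-8d\cos3t+o(1),\qquad\alpha=3A+30d\cos3t+o(1).$$
For $n^{-1/4}\le r\le1$ we also have $\bar\gamma=\gamma+o(1)$. Indeed, for $\ell\le n^{1/4}$, replacing $r$ by $re^{-\ell/n}$ changes $t$ by at most $n^{-1/4}$.

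On this interval, therefore, $(\beta-\bar\gamma)/\alpha=Q(3t)+o(1)$, where
$$Q(\theta)=\frac{-3d\cos\theta}{A+10d\cos\theta}.$$
Note that $10d<A$. The mean $\bar Q$ of $Q$ over a period is positive, because
$$Q(\theta)+Q(\theta+\pi)=\frac{60d^2\cos^2\theta}{A^2-100d^2\cos^2\theta}.$$
Integration by parts gives $\int_{n^{-1/4}}^1Q(3\sqrt n\,r)\,dr/r=\frac14\bar Q\log n+o(1)$. The interval $[1,3]$ contributes $O(K)$. By Lemma A.1, the error for $f=h$ at radius $n^{-1/4}$ is at least $n^{(\bar Q/4-o(1))n}$. We may take $c_K=\bar Q/5$.

To obtain fitness-monotonicity, use $f_\eta=h+\eta(1-W)$ with $\eta>0$. Then $W=1+(-f_\eta/\eta)_+$, which is non-increasing in $f_\eta$. As $\eta\to0$, we have $M(f_\eta)\to M(h)$, and the errors converge in $H^1$. The supremum norm is lower semicontinuous under this convergence, so a small $\eta$ preserves the bound. ∎

### A.5 Upper Bound

In this subsection, $N$ denotes $(nK)^C$, where the absolute constant $C$ may change between occurrences.

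**Lemma A.2.** *There is $r_0=1/N$ with the following property. If $r\le r_0$ and $u\in H^1$ satisfies $\mathfrak a(u,\varphi)=0$ for all $\varphi\in H_0^1(B_r)$, then*
$$\|u\|_{L^\infty(B_{r/N})}\le N^nr^{-n/2}\big(\|u\|_{L^2(B_r)}+r\|J_u\|_{L^2(B_r)}\big).$$

*Proof.* We use the Fourier kernel $e^{-2\pi ix\cdot\xi}$. Let $X^{s,p}$ be the space with norm $\|F\|_{s,p}=\|(1+|\xi|^2)^{s/2}\hat F\|_p$, and let $\|F\|_{\mathcal A}=\|\hat F\|_1$ be the Wiener norm. Then
$$\|F\|_\infty\le\|F\|_{\mathcal A},\qquad\|F*H\|_{\mathcal A}\le\|F\|_2\|H\|_2,\qquad\|FH\|_{0,p}\le\|F\|_{\mathcal A}\|H\|_{0,p}.$$

**Step 1: the coefficients.** Let $\partial_0$ be the identity, $t_0=1$ and $t_i=\tau_i/2$. Repeated Greek indices are summed over $0,\dots,n$, and repeated $i,l$ over $1,\dots,n$. Then
$$\mathfrak a(u,\varphi)=\int a_{\mu\nu}\partial_\nu u\cdot\partial_\mu\varphi,\qquad a_{\mu\nu}(x)=\mathbb E[Wt_\mu t_\nu\tau\tau^\top].$$
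On $B_{1/n}$, each entry of these matrices agrees with a convolution $a=W_0*P$. Here $W_0=W\mathbf 1_{B_{1+1/n}}$, and $P$ is $\mathbf 1_{B_1}/|B_1|$ times a monomial of degree at most 4 with coefficient in $[-1,1]$.

We have $\|W_0\|_2\le2K|B_1|^{1/2}$. For $|y|\le1$, the symmetric difference of $B_1$ and $B_1+y$ has volume at most $2n|y||B_1|$. Hence $\|P(\cdot+y)-P\|_2^2\le Cn|y|/|B_1|$. The volume factors cancel, and we obtain
$$\|a(\cdot+y)-a\|_{\mathcal A}\le N|y|^{1/2}. \tag{12}$$

Let $\chi=\mathbf 1_{B_{n+1}}*\mathbf 1_{B_n}/|B_n|$. It equals 1 on $B_1$ and satisfies $\|\chi\|_{\mathcal A}\le2$ and $\|x_i\chi\|_{\mathcal A}\le Cn$. Thus $\|\chi(x)(e^{2\pi i\xi\cdot x}-1)\|_{\mathcal A}\le N\min(1,|\xi|)$. Fourier inversion gives
$$\big\|\chi(x)\,(a(rx)-a(0))\big\|_{\mathcal A}\le N\int|\hat a(\xi)|\min(1,r|\xi|)\,d\xi\le N\sqrt r. \tag{13}$$
The last step uses (12) and the inequality $\min(1,r|\xi|)\le C\sum_l\int_0^1|e^{2\pi i\theta r\xi_l}-1|\,d\theta$.

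**Step 2: an invertible operator.** Let $r\le1/n$. The field $U(x)=u(rx)$ solves
$$-\partial_i(c_{i\nu}\partial_\nu U)+c_{0\nu}\partial_\nu U=0\quad\text{in }B_1,$$
where $c_{\mu\nu}(x)$ is $a_{\mu\nu}(rx)$ times one factor of $r$ for each zero index. Extend the coefficients to $\mathbb R^n$ by replacing each entry $a(rx)$ with $a(0)+\chi(x)(a(rx)-a(0))$. Multiplication by any $c_{\mu\nu}$ then has norm at most $N$ on $X^{0,p}$.

Let $L=I-\partial_ic_{il}\partial_l$. Since $W\ge1$,
$$a_{il}(0)\xi_i\xi_l\succeq\frac{|\xi|^2}{4(n+2)(n+4)}I.$$
So the operator with coefficients frozen at 0 has an inverse $X^{-1,p}\to X^{1,p}$ of norm at most $N$. By (13), $L$ differs from it by at most $N\sqrt r$.

Choose $r_0=1/N$ small enough. For $r\le r_0$, a Neumann series inverts $L$ with norm at most $N$, for every $p\in[1,2]$. The series is the same for all $p$, so these inverses agree on common domains.

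**Step 3: iteration.** Let $\omega=\omega_0*\omega_0/\|\omega_0\|_2^2$, where $\omega_0=(1-2|x|)_+$. Then $\omega$ vanishes outside $B_1$, and $\omega(0)=\|\omega\|_{\mathcal A}=1$. Also $\|\partial_i\omega\|_{\mathcal A}\le\|\partial_i\omega_0\|_2/\|\omega_0\|_2\le Cn$.

For $1\le j\le n+1$, put $U_j=\omega^{2j}U\in H^1$ and $1/p_j=\frac12+\frac{j-1}{2n}$. Since $\int(1+|\xi|^2)^{-n}d\xi\le\pi^n$, Hölder's inequality gives, for $j\ge2$,
$$\|F\|_{s-1,p_j}\le2\|F\|_{s,p_{j-1}}. \tag{14}$$
With $\eta=\omega^{2j}$, the equation for $U$ yields
$$LU_j=\eta U+\partial_i\big(c_{i0}\eta U-c_{il}(\partial_l\eta)U\big)-(\partial_i\eta)c_{i\nu}\partial_\nu U-\eta\,c_{0\nu}\partial_\nu U .$$
For $j\ge2$, substitute
$$\omega^{2j-1}\partial_lU=\omega\,\partial_lU_{j-1}-(2j-2)(\partial_l\omega)U_{j-1}.$$
Then $LU_j$ is a sum of at most $N$ terms of the forms $mU_{j-1}$, $m\,\partial_lU_{j-1}$ and $\partial_i(mU_{j-1})$. Each multiplier $m$ has norm at most $N$ on every $X^{0,p}$.

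By (14), $\|LU_j\|_{-1,p_j}\le N\|U_{j-1}\|_{1,p_{j-1}}$. Step 2 then gives
$$\|U_j\|_{1,p_j}\le N\|U_{j-1}\|_{1,p_{j-1}}.$$
As $p_1=2$ and $p_{n+1}=1$, we conclude that $\|U_{n+1}\|_\infty\le N^n\|U\|_{H^1(B_1)}$. Finally, $\omega\ge\frac12$ on $B_{1/N}$. Rescaling proves the lemma. ∎

*Proof of the upper bound in Theorem 4.2.* We show that (6) implies $\|u\|_\infty\le N^n$ for every measurable source with $|R|\le1$ and compact support in $x$.

**A local energy bound.** Let $\zeta=\exp(-|x|/\sqrt K)$, $\tilde u=\zeta u$ and $D=\frac12(\tau\cdot\nabla\log\zeta)(\tau\cdot\tilde u)$. Then
$$\zeta Tu=T\tilde u-D,\qquad T(\zeta^2u)=\zeta(T\tilde u+D).$$
Write $\|F\|_W^2=\int\mathbb E[WF^2]$. By (4), $\|D\|_W\le\frac12\|T\tilde u\|_W$. Testing (6) with $\zeta^2u$ gives
$$\tfrac34\|T\tilde u\|_W^2\le\|T\tilde u\|_W^2-\|D\|_W^2\le\tfrac32\|\zeta R\|_W\|T\tilde u\|_W .$$
Since $\|\zeta\|_2^2=n!\,|B_1|(\sqrt K/2)^n\le N^n$, inequality (5) yields
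$$\|u\|_{H^1(B_1)}\le N^n. \tag{15}$$

**Splitting the source.** Let $r_j=2^{-j}r_0$ and fix $m\ge1$. Split $R$ according to the regions $|x|\ge r_0$, then $r_j\le|x|<r_{j-1}$ for $1\le j\le m$, and finally $|x|<r_m$. Write the corresponding solutions as
$$u=u_0+\sum_{j=1}^mu_j+u_m^*.$$
By (15) and Lemma A.2, $|u_0|\le N^n$ on $B_{r_0/N}$.

Suppose a source bounded by 1 is supported in $B_\rho$. By (5), its solution $U$ has $\|J_U\|_2\le N\rho^{n/2}$. Hardy's inequality $\|U/|x|\|_2\le\frac2{n-2}\|J_U\|_2$ then gives $\|U\|_{L^2(B_\rho)}\le N\rho^{n/2+1}$.

Lemma A.2 therefore gives $|u_j|\le N^nr_j$ on $B_{r_j/N}$. The same $L^2$ estimate bounds the mean of $|u_m^*|$ over $B_{r_m/N}$ by $N^nr_m$. Summing, the mean of $|u|$ over $B_{r_m/N}$ is at most $N^n$, uniformly in $m$.

The origin can be replaced by any centre. Lebesgue's differentiation theorem now gives $\|u\|_\infty\le N^n$. ∎

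### A.6 The Detached Update

*Proof of Theorem 5.1.* Let $r_*=\rho_0+1$. Choose a non-zero, non-negative, smooth radial $h$ with compact support in
$$\sqrt{r_*^2+1}<|y|<r_*+1.$$
Suppose $|G_g(x)|\le\lambda|x|$ almost everywhere in $B_{r_*}$. The map $g\mapsto G_g$ is affine and $O(n)$-equivariant, so averaging $g$ over $O(n)$ preserves this bound. We may thus assume $g-\nabla f=v(r)x$. This field is locally Lipschitz and vanishes at 0, so $v$ is bounded and locally Lipschitz on $(0,r_*]$.

Put $p=x\cdot\tau$, and let primes denote $d/dr$. For $r<r_*$ we have $R=\eta h(x+\tau)$, and hence
$$x\cdot G_g=-Av'+Bv-\eta S, \tag{16}$$
where
$$A=-\frac{\mathbb E[Wp^3]}{2r},\qquad B=\mathbb E\big[Wp\,(p+\tfrac12|\tau|^2)\big],\qquad S=\mathbb E[Wp\,h(x+\tau)].$$

**Signs.** If $h(x+\tau)\neq0$, then $r_*^2+1<r^2+2p+1$, so $p>0$. Thus $S\ge0$, and $S>0$ near $r_*$.

Reflecting a vector $\tau$ with $p<0$ across $x^\perp$ increases $|x+\tau|$. This does not increase $W$, and it strictly decreases $W$ when $|x+\tau|<\rho_0$. For $0<r<r_*$ the latter case has positive probability. Hence $A>0$ on $(0,r_*)$.

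**Endpoints.** At $r_*$ the weight is constant on the sampling ball, so $A(r_*)=0$ and $B(r_*)>0$. Since $W$ is Lipschitz, $A\le C(r_*-r)$ near $r_*$. Since $\mathbb E[W(\tau)p^3]=0$, we also have $A\le Cr^3$ near 0.

Expanding $W(x+\tau)$ in $x$ and integrating by parts gives
$$\lim_{r\to0}\frac{B}{r^2}=\int_0^1\Big(\rho^{n+1}w(\rho)+\tfrac12\rho^{n+2}w'(\rho)\Big)d\rho=\tfrac12\Big(w(1)-\mathbb E\big[|\tau|^2W(\tau)\big]\Big). \tag{17}$$
This limit is negative by (3).

**The obstruction.** Define $\mu(r)=\exp(-\int_1^rB/A)$. We have $B/A\le-c/r$ near 0 and $B/A\ge c/(r_*-r)$ near $r_*$. So $\mu$ tends monotonically to 0 at both endpoints.

Near each endpoint, $r^2\le C|B|$ and $\mu|B|/A=|\mu'|$. Hence $\int_0^{r_*}\mu r^2/A$ is finite. By (16),
$$(\mu v)'\le\frac\mu A\,(\lambda r^2-\eta S).$$
Since $v$ is bounded, $\mu v$ vanishes at both endpoints. Integrating gives
$$\lambda\ge\eta\,\frac{\int_0^{r_*}\mu S/A}{\int_0^{r_*}\mu r^2/A}.$$
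The ratio is positive and independent of $g$ and $\eta$.

**The two examples.** For the floored Gaussian, the floor is inactive in $B_1$. The limit (17) then has the sign of
$$\int_0^{1/(4\sigma^2)}(2t)^{(n-2)/2}\,t(1-2t)e^{-2t}\,dt.$$
The integrand is negative for $t>1$, so we may bound the integral above by stopping at 1. The factor $(2t)^{(n-2)/2}$ is at most 1 where $1-2t$ is positive and at least 1 where it is negative. The integral is therefore at most
$$\int_0^1t(1-2t)e^{-2t}\,dt=\frac{7e^{-2}-1}4<0,$$
which is equivalent to (3).

For the second example, take $W=1+(K-1)(1-|y|^m)_+$. Then $w(1)=1$, while $\mathbb E[|\tau|^2W(\tau)]\to Kn/(n+2)$ as $m\to\infty$. If $K>1+2/n$, condition (3) holds for large $m$. ∎
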